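# Bounded Regret for Multi-Robot Allocation in Almost Every Non-Uniform Spatiotemporal Environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot team monitoring several regions must decide how many robots each region receives while it learns how fast each region changes. Naveed, Lee and Panagou gave an $O(\sqrt{K\log K})$ dynamic regret bound for this problem over $K$ iterations, assuming Lipschitz clarity gains and a concentration inequality for the lengthscale estimates. We show that greedy clarity-based allocation has *bounded* regret for all temporal lengthscales outside a closed set of Hausdorff codimension at least one. No gap between allocations is assumed. We derive the necessary margin from the analyticity of the clarity dynamics, and we prove the Lipschitz and concentration properties as well. Uniformly over all lengthscales in a compact range, the regret is $O(\sqrt K)$, and no policy can improve this order in general. We also consider a stronger oracle that plans the whole mission. Against it, the regret is $O(\sqrt K)$ in the worst case, and $O(\log K)$ both almost everywhere and on average. The worst-case and average rates are optimal.

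## I. Introduction

Wind, temperature and similar fields change quickly in some places and slowly in others. The best division of a robot team among regions therefore depends on temporal lengthscales, which must be learned during the mission. Naveed, Lee and Panagou [1] study this problem using Gaussian process models and the *clarity* measure of [2], [3]. Their main guarantee [1, Thm. 2] compares the learner with an oracle that knows the lengthscales and maximizes the next clarity gain. It bounds the cumulative difference by $O(\sqrt{K\log K})$.

Faster rates in related problems usually require a gap between the best decision and the others. For restless bandits, Barak et al. [4] obtain logarithmic regret against the myopic policy by assuming that nonzero gaps are uniformly bounded below. Against a fully dynamic oracle, [5] obtains $\tilde O(K^{2/3})$ regret for restless matchings. Those models require exploration, whereas here every region is always observed. Our difficulty is that the gap depends on the clarity state, which the decisions keep moving. Having finitely many allocations does not prevent this state from approaching a tie again and again.

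We prove three improvements on [1, Thm. 2].

- **Bounded regret.** Outside a closed null set of lengthscales, the learner makes its last mistake at a time with an exponential tail. For all lengthscales, the regret is $O(\sqrt K)$ (Theorem 2).
- **A stronger oracle.** Against the best allocation *sequence*, including reassignment costs, the regret is $O(\log K)$ almost everywhere and on average (Theorem 3).
- **Optimality.** The worst-case and average rates have matching lower bounds (Theorem 4).

The main step is a margin theorem (Theorem 1). Greedy allocation is a piecewise contraction, and typical piecewise contractions are known to be well behaved in several settings [6]–[10]. The closest is the work of Gaivão and Pires [9] on multidimensional parametrized families. We borrow from this literature the scheme of counting itineraries and excluding a small parameter set for each one.

Two obstacles remain. Piecewise contractions can have exponentially many itineraries [11], and our parameters need not move the ties transversally. We handle both through analyticity, using a desingularization argument in the style of Wilkie [12]. Theorem 3 uses the familiar quadratic loss of certainty equivalence (see, e.g., [13]), which we obtain from semiconvexity.

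***Notation.*** The maximum norm is $\|\cdot\|$, and $\mathbf e_j$ is the $j$th coordinate vector. The $s$-dimensional Hausdorff content is $\mathcal H^s_\infty$. Positive constants $C,c$ may change from line to line. They depend on the known model data and the parameter box, but not on time, the policy or the true parameter $\theta$. Constants written $C_\theta$ may also depend on $\theta$.

## II. Preliminaries

### A. Spatiotemporal Gaussian Process Model

There are $M$ regions with independent centered Gaussian fields. As in [1], the field in region $j$ has Matérn-1/2 covariance
$$
\sigma_{t,j}^2e^{-\theta_j|t-t'|}k_j(p,p'),\qquad k_j(p,p')=\sigma_{s,j}^2e^{-\|p-p'\|_2/\lambda_{s,j}} .
$$
The rate $\theta_j$ is the inverse temporal lengthscale. It is the coefficient written $\lambda_t$ in [1, Eq. (12)]. Each robot takes a measurement every $\Delta T$ time units, with independent $\mathcal N(0,\sigma_m^2)$ noise and $\sigma_m>0$.

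An *allocation* is a vector $a=(a_1,\dots,a_M)$ of positive integers whose sum is the number of robots $N_r$. Let $\mathcal A$ be a set of at least two allocations. When region $j$ has $n$ robots, they occupy a prescribed set $\mathcal C_{j,n}$ of $n$ sites, such as the Voronoi centroids of [1]. Iteration $k$ occupies the time interval $((k-1)\tau,k\tau]$, where $\tau/\Delta T\ge3$ is an integer. Travel time is neglected.

### B. Clarity Dynamics

The clarity of a scalar Gaussian variable with variance $\Pi$ is $1/(1+\Pi)$. Region $j$ has a finite nonempty grid $\mathcal P_j$ with weights $\omega_p>0$. With $n$ robots present, the clarity at $p\in\mathcal P_j$ follows [1, Eqs. (10)–(12)], with the sensing terms of the robots added:
$$
\dot q=S(1-q)^2-2\theta_j\,q\,(q/\underline q_j-1),\qquad \underline q_j=\frac1{1+\sigma_{t,j}^2},\tag{1}
$$
$$
S=S_{j,n}(p)=\frac1{\Delta T}\sum_{z\in\mathcal C_{j,n}}\frac{k_j(z,p)^2}{\sigma_{s,j}^2(\sigma_{s,j}^2+\sigma_m^2)-k_j(z,p)^2}>0.\tag{2}
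$$
Let $\Phi_S(x;\theta_j)$ be the time-$\tau$ map of (1) on $I_j=[\underline q_j,1]$. Stacking all grid points gives a state space $\mathcal X=\prod_jI_j^{\mathcal P_j}$ and one map $F_a(x;\theta)$ for each allocation. For a word $v=v_1\cdots v_n$ over $\mathcal A$, put $F_v=F_{v_n}\circ\dots\circ F_{v_1}$.

**Lemma 1.**

(a) $\Phi_S$ is real analytic in $(x,S,\theta_j)$ and maps $I_j$ into its interior. Moreover,
$$
e^{-(2S+4\theta_j/\underline q_j)\tau}\le\partial_x\Phi_S\le e^{-2\theta_j\tau}.\tag{3}
$$
Hence, for $\theta$ in a compact box in $(0,\infty)^M$, all $F_a$ are $\rho$-contractions with a common $\rho\in(0,1)$.

(b) On such a box, each $\theta$-derivative of $F_v(x;\theta)$ is bounded uniformly in $v$ and $x$. For $w\in\mathcal A^{\mathbb Z}$, the limit
$$
x(w;\theta)=\lim_{n\to\infty}F_{w_{-n}\cdots w_{-1}}(x;\theta)\in\operatorname{int}\mathcal X
$$
exists and is independent of $x$. It is analytic in $\theta$, and it and its $\theta$-derivatives are jointly continuous in $(w,\theta)$.

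(c) Equation (1) has a unique equilibrium $q^e(S/\theta_j)$ in $I_j$. The function $q^e$ is analytic and increases from $\underline q_j$ to $1$. Also $|\Phi_S-q^e|\le e^{-2\theta_j\tau}$, and, uniformly in $x$,
$$
\lim_{\theta_j\to\infty}\theta_j\bigl(\Phi_S(x;\theta_j)-\underline q_j\bigr)=\tfrac12S(1-\underline q_j)^2 .
$$

(d) $\Phi_S$ is strictly increasing in $S$, and $\partial_x\Phi_S$ is strictly decreasing in $S$.

All lemmas are proved in the Appendix.

### C. Standard Results

- **(F1) Sard–Federer** [14, 3.4.3]. The critical values of a $C^\infty$ map from a second-countable manifold to $\mathbb R^M$ form a set of Hausdorff dimension at most $M-1$.
- **(F2) Variational principle** [15, Chs. 4, 7, 8]. Let $\Omega\subset\mathcal A^{\mathbb Z}$ be nonempty, closed and shift invariant, with $N_n$ words of length $n$. Then $\lim n^{-1}\log N_n=\sup_\mu H_\mu(w_0\mid w_{-1},w_{-2},\dots)$. Here $H_\mu$ is conditional entropy, and $\mu$ ranges over invariant probability measures on $\Omega$.
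- **(F3) Alexandrov** [16, §6.4]. A convex function on an open convex set has a second-order Taylor expansion at almost every point.
- **(F4) Bretagnolle–Huber** [17, Thm. 14.2]. For probability measures $P,P'$ and an event $A$, we have $P(A)+P'(A^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$.

## III. Problem Motivation & Formulation

The unknown vector $\theta$ lies in a known compact box $\Theta\subset(0,\infty)^M$. As in the regret analysis of [1], the remaining model parameters are known. A *policy* chooses $a(k)\in\mathcal A$ from the measurements of earlier iterations and an independent random seed. The true clarity evolves by $q(k+1)=F_{a(k)}(q(k);\theta)$, with $q(1)\in\mathcal X$ and $a(0)$ given.

Let $\kappa(a',a)\ge0$ be the cost of changing from $a'$ to $a$. Define the total clarity and the *score* by
$$
Q(x)=\sum_p\omega_px_p,\qquad u_a(x,a';\theta)=Q(F_a(x;\theta))-\kappa(a',a).
$$

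**Assumption 1.** In each region $j$, the total sensing rates $\bar S_{j,n}=\sum_{p\in\mathcal P_j}\omega_pS_{j,n}(p)$ are distinct for distinct $n$.

This holds whenever adding a robot raises the total sensing rate. For arbitrary fixed sites and any $\lambda_0>0$, it also holds for all but finitely many $\lambda_{s,j}\ge\lambda_0$. Indeed, $\bar S_{j,n}-\bar S_{j,n'}$ is analytic in $1/\lambda_{s,j}$ on a neighborhood of $[0,\infty)$, and its value at $0$ is a positive multiple of $n-n'$.

**Problem 1 (One-Step Oracle).** Minimize $R(K)=\sum_{k=1}^Kr(k)$, where
$$
r(k)=\max_{a}u_a(q(k),a(k-1);\theta)-u_{a(k)}(q(k),a(k-1);\theta).
$$

For $\kappa=0$ this is the dynamic regret of [1, Eqs. (38)–(39)], with both clarity gains measured from the current state. If each gain were measured along its own trajectory, the sums would telescope and every policy would have bounded regret.

A one-step oracle can be short-sighted, so we also consider one that optimizes its entire trajectory. For a word $v$, with $v_0=a(0)$, put
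$$
J(v;\theta)=\sum_{k=1}^{|v|}u_{v_k}\bigl(F_{v_1\cdots v_{k-1}}(q(1);\theta),v_{k-1};\theta\bigr),\qquad V_K(\theta)=\max_{|v|=K}J(v;\theta).
$$

**Problem 2 (Sequence Oracle).** Minimize $R^{\rm seq}(K)=V_K(\theta)-J(a(1)\cdots a(K);\theta)$.

## IV. Temporal Lengthscale Estimation under Adaptive Sampling

Sampling sites depend on earlier data, and those data are correlated with the current field. We use an instrumental-variable ratio, a classical device [18] that tolerates this dependence.

Let $y_{l,1},y_{l,2},y_{l,3}$ be the first three measurements in iteration $l$ at the first occupied site of region $j$, in a fixed ordering of the sites. Define $\hat\alpha_j(k)$ by projecting
$$
\frac{\sum_{l<k}y_{l,1}y_{l,3}}{\sum_{l<k}y_{l,1}y_{l,2}}
$$
onto the interval $\{e^{-\theta_j\Delta T}:\theta\in\Theta\}$. If the denominator vanishes, use a fixed point of that interval. Set $\hat\theta_j(k)=-\log\hat\alpha_j(k)/\Delta T$.

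**Lemma 2.** For every policy, $\theta\in\Theta$, $k\ge1$ and $\epsilon>0$,
$$
\mathbb P_\theta\bigl(\|\hat\theta(k)-\theta\|>\epsilon\bigr)\le Ce^{-ck\epsilon^2}.\tag{4}
$$

Our upper bounds use the estimator only through (4) and $\hat\theta(k)\in\Theta$. They therefore also cover the variogram estimator of [1], projected onto $\Theta$, under the concentration inequality assumed there.

## V. Clarity-Aware Allocation Rules

**Greedy rule.** Start from $\hat q(1)=q(1)$ and set
$$
a(k)\in\arg\max_a u_a(\hat q(k),a(k-1);\hat\theta(k)),\qquad \hat q(k+1)=F_{a(k)}(\hat q(k);\hat\theta(k)).
$$
Ties are broken by any fixed rule. Maximizing the estimated gain is the property on which the proof of [1, Thm. 2] relies. The implementation in [1] optimizes a time-to-clarity surrogate, about which we make no claim.

**Block rule.** At each iteration $L=1,2,4,\dots$, choose a word $v$ of length $L$ with
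$$
J(v;\hat\theta(L))\ge V_L(\hat\theta(L))-1 .
$$
Play it during iterations $L,\dots,2L-1$.

By contraction, remembering only the last $O(\log L)$ allocations changes $J$ by at most $1/2$. Dynamic programming therefore finds such a word in time polynomial in $L$ for a fixed instance. Neither rule needs to know $K$.

## VI. Theoretical Guarantees

We first prove the margin theorem, then the two regret bounds, and finally the lower bounds.

### A. A Margin for Almost Every Lengthscale

We need two lemmas. The first says that, at a typical parameter, all equations from a countable analytic family that hold at a point can be preserved simultaneously as the parameter varies.

**Lemma 3.** Let $\mathcal G$ be a countable family of real analytic functions on an open set $\mathcal U\subset\mathbb R^M\times\mathbb R^N$. There is a set $\mathcal Z\subset\mathbb R^M$ of Hausdorff dimension at most $M-1$ with the following property. For every $(\theta,x)\in\mathcal U$ with $\theta\notin\mathcal Z$, there is an analytic map $\xi$ on a ball about $\theta$, with graph in $\mathcal U$ and $\xi(\theta)=x$, such that every $g\in\mathcal G$ vanishing at $(\theta,x)$ vanishes on the whole graph.

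**Lemma 4.** Let $\mathcal G$ be a family of smooth functions on a compact box $B\subset\mathbb R^M$. Suppose their derivatives of order at most $m+1$ are uniformly bounded, and
$$
\max_{|\nu|\le m}|\partial^\nu G(\theta)|\ge c_0>0\qquad(G\in\mathcal G,\ \theta\in B).
$$
For each $s>M-1$ there are $C,\beta>0$ such that $\mathcal H^s_\infty(\{|G|\le\epsilon\})\le C\epsilon^\beta$ for all sufficiently small $\epsilon$, uniformly over $G\in\mathcal G$.

**Theorem 1.** Under Assumption 1, there is a relatively closed set $\mathcal E\subset(0,\infty)^M$ of Hausdorff dimension at most $M-1$ with the following property. For each $\theta\notin\mathcal E$ there is an integer $n\ge1$ such that, along every allocation sequence and for all $k>n$,
$$
\max_{k-n\le l\le k}r(l)\le\frac1n\quad\Longrightarrow\quad r(k)=0.\tag{5}
$$

*Proof.* We first show that, at a typical parameter, no trajectory meets infinitely many ties. Greedy trajectories then have subexponentially many itineraries. Each itinerary produces a tie only on an exponentially small parameter set, so a covering argument removes all ties. Compactness then gives (5).

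Let $T$ be the shift on $\mathcal A^{\mathbb Z}$, so that $(Tw)_i=w_{i+1}$. Define
$$
U_a(w;\theta)=u_a(x(w;\theta),w_{-1};\theta),\qquad G_{w,a,b}(\theta)=U_a(w;\theta)-U_b(w;\theta)\quad(a\ne b).
$$
These depend only on the past $(w_i)_{i<0}$. Call $w$ *tied at $\theta$* if some $G_{w,a,b}(\theta)$ is zero. Put
$$
\Omega_\theta=\{w:\ w_i\in\arg\max_aU_a(T^iw;\theta)\text{ for all }i\in\mathbb Z\},
$$
and let $\mathcal E$ be the set of $\theta$ for which $\Omega_\theta$ contains a tied sequence.

By Lemma 1(b), the set $\{(\theta,w):w\in\Omega_\theta\}$ is closed, and so is the set of tied pairs. Since $\mathcal A^{\mathbb Z}$ is compact, $\mathcal E$ is closed. Each $\Omega_\theta$ is nonempty, because it contains the limit points of the shifts of a greedy trajectory.

*Step 1: no $G_{w,a,b}$ vanishes identically.* Choose $j$ with $a_j\ne b_j$. Let $\theta_j\to\infty$ with the other coordinates fixed. Only the terms of region $j$ vary, so Lemma 1(c) gives
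$$
G_{w,a,b}(\theta)=\text{const}+\frac{(1-\underline q_j)^2(\bar S_{j,a_j}-\bar S_{j,b_j})+o(1)}{2\theta_j}.
$$
This is nonconstant by Assumption 1.

Since $G_{w,a,b}$ is analytic on the connected set $(0,\infty)^M$, it has a nonzero derivative of some order at every point. The derivatives are jointly continuous in $(w,\theta)$. By compactness, the whole family $\{G_{w,a,b}\}$ satisfies the hypotheses of Lemma 4 on every compact box.

*Step 2: ties do not recur.* Apply Lemma 3 on $(0,\infty)^M\times\operatorname{int}\mathcal X$ to the countable family
$$
(\theta,x)\mapsto(u_a-u_b)(F_v(x;\theta),a';\theta),
$$
indexed by $a,b,a'$ and finite words $v$. Let $\mathcal Z$ be the resulting set, and fix $\theta\notin\mathcal Z$.

Suppose that $T^nw$ is tied at $\theta$ for infinitely many $n\ge0$. Pass to a subsequence on which the tied pair $(a,b)$ is fixed and $T^nw$ converges to some $w'$. Take the map $\xi$ through $(\theta,x(w;\theta))$. For all $n$ in the subsequence and all $\theta'$ in one fixed ball,
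$$
(u_a-u_b)\bigl(F_{w_0\cdots w_{n-1}}(\xi(\theta');\theta'),w_{n-1};\theta'\bigr)=0.
$$
Replace $\xi(\theta')$ by $x(w;\theta')$. The left side becomes $G_{T^nw,a,b}(\theta')$, and by contraction the change tends to zero as $n\to\infty$. Thus $G_{w',a,b}$ vanishes on the ball, contradicting Step 1.

*Step 3: zero entropy.* Let $\theta\notin\mathcal Z$, and let $\mu$ be an invariant probability measure on $\Omega_\theta$. By Step 2 and Poincaré recurrence, the tied sequences have $\mu$-measure zero. For an untied sequence in $\Omega_\theta$, the past determines $w_0$. Hence $H_\mu(w_0\mid w_{-1},\dots)=0$. By (F2), $\Omega_\theta$ has $e^{o(n)}$ words of length $n$.

*Step 4: covering $\mathcal E$.* Fix $s>M-1$, a point $\theta^0\notin\mathcal Z$, and a compact box $B$ with $\theta^0$ in its interior. Take $\rho$ and $\beta$ for this box from Lemmas 1 and 4. Choose $\eta>0$ with $e^\eta\rho^\beta<1$.

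By Step 3, there is $n_1$ such that $\Omega_{\theta^0}$ has at most $e^{\eta n_1}$ words of length $n_1$. There is also a neighborhood $B'\subset B$ of $\theta^0$ such that, for $\theta\in B'$, every word of length $n_1$ in $\Omega_\theta$ occurs in $\Omega_{\theta^0}$. Otherwise one missing word would occur at parameters converging to $\theta^0$, and compactness and closedness would place it in $\Omega_{\theta^0}$.

Let $n$ be a multiple of $n_1$. Then at most $e^{\eta n}$ words of length $n$ occur in $\bigcup_{\theta\in B'}\Omega_\theta$. For each of them, fix a sequence $\bar w$ carrying that word in positions $-n,\dots,-1$.

If $\theta\in\mathcal E\cap B'$, a sequence tied at $\theta$ agrees with some $\bar w$ in these positions. Contraction gives $|G_{\bar w,a,b}(\theta)|\le C\rho^n$ for some $a\neq b$. Lemma 4 now yields
$$
\mathcal H^s_\infty(\mathcal E\cap B')\le Ce^{\eta n}\rho^{\beta n}\longrightarrow0 .
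$$
Countably many such neighborhoods cover the complement of $\mathcal Z$. Hence $\mathcal E$ has $s$-dimensional Hausdorff measure zero for every $s>M-1$.

*Step 5: proof of (5).* Suppose that (5) fails at $\theta$ for every $n$. The $n$th counterexample has $n$ consecutive decisions with regret at most $1/n$. They are followed by an iteration at which two distinct allocations have scores within $1/n$.

Relabel that iteration as $0$. Pass to a subsequence on which the two allocations are fixed and the pasts converge to $(w_i)_{i<0}$. By contraction, the states at each fixed position $i\le0$ converge to $x(T^iw;\theta)$. Every decision in the limiting past is therefore exactly greedy, and there is a tie at position $0$. Continuing greedily gives a tied element of $\Omega_\theta$, so $\theta\in\mathcal E$. ∎

### B. Dynamic Regret of the Greedy Rule

**Theorem 2.** The greedy rule has the following properties.

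(i) For every $\theta\in\Theta$ and $K\ge1$, we have $\mathbb E_\theta R(K)\le C\sqrt K$. With probability at least $1-\delta$, we have $R(K)\le C\sqrt{K\log(e/\delta)}$.

(ii) Under Assumption 1, for every $\theta\in\Theta\setminus\mathcal E$,
$$
\mathbb P_\theta\bigl(r(l)>0\text{ for some }l\ge k\bigr)\le C_\theta e^{-k/C_\theta}.
$$
Consequently,
$$
\mathbb E_\theta\Bigl[\sup_KR(K)\Bigr]\le C_\theta,
$$
and $\sup_KR(K)\le C_\theta\log(e/\delta)$ with probability at least $1-\delta$.

*Proof.* Contraction bounds the instantaneous regret by a discounted sum of estimation errors. Summing this bound gives (i). For (ii), Theorem 1 turns small regret into zero regret.

Write $\varepsilon(k)=\|\hat\theta(k)-\theta\|$. Lemma 1 gives
$$
\|\hat q(k+1)-q(k+1)\|\le\rho\|\hat q(k)-q(k)\|+C\varepsilon(k).
$$
The chosen allocation maximizes the estimated score, so its regret is at most twice the largest score error. Hence
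$$
r(k)\le C\sum_{l=1}^k\rho^{k-l}\varepsilon(l).\tag{6}
$$

(i) By (4), $\|\varepsilon(l)\|_{L^p}\le C\sqrt{p/l}$ for all $p\ge1$. Summing (6) and applying Minkowski's inequality gives $\|R(K)\|_{L^p}\le C\sqrt{pK}$. Take $p=1$ for the expectation. Markov's inequality with $p=\log(e/\delta)$ gives the probability bound.

(ii) Take $n$ from Theorem 1. Since $\Theta$ is bounded, the terms with $l\le k/2$ contribute at most $C\rho^{k/2}$ to (6). For large $k$, the event $r(k)>1/n$ therefore forces $\varepsilon(l)>c/n$ for some $l\in(k/2,k]$. By (4), its probability is at most $Cke^{-ck/n^2}$.

By (5), $r(k)>0$ requires $r(l)>1/n$ for some $l\in[k-n,k]$. Thus $\mathbb P_\theta(r(k)>0)$ decays exponentially, and summation gives the tail bound. The remaining claims follow because $r(k)\le C$. ∎

### C. Regret Against the Best Allocation Sequence

The next result does not need Assumption 1.

**Theorem 3.** For all $K\ge2$, the block rule satisfies:

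(i) $\mathbb E_\theta R^{\rm seq}(K)\le C\sqrt K$ for every $\theta\in\Theta$;

(ii) $\mathbb E_\theta R^{\rm seq}(K)\le C_\theta\log K$ for almost every $\theta\in\Theta$;

(iii) $\int_\Theta\mathbb E_\theta R^{\rm seq}(K)\,d\theta\le C\log K$.

*Proof.* Restarting a plan costs only a constant, because the dynamics forget their past. Within a block, we bound the loss by a second difference of the optimal long-run reward. Semiconvexity makes this difference quadratic almost everywhere and on average.

Work on a compact box $\Theta'\subset(0,\infty)^M$ containing $\Theta$ in its interior. Contraction and boundedness of $\kappa$ give
$$
|J(vv';\theta)-J(v;\theta)-J(v';\theta)|\le C.\tag{7}
$$
Hence $|V_{L+L'}-V_L-V_{L'}|\le C$. Fekete's lemma, applied to the subadditive sequence $V_L+C$ and the superadditive sequence $V_L-C$, gives a limit $g=\lim V_L/L$ with
$$
|V_L(\theta)-Lg(\theta)|\le C.\tag{8}
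$$
By Lemma 1(b), the first two $\theta$-derivatives of $J(v;\theta)/|v|$ are uniformly bounded. Taking maxima and limits shows that $g$ is Lipschitz and that $\tilde g(\theta)=g(\theta)+C\|\theta\|_2^2$ is convex.

Consider the block starting at $L$, and write $\hat\theta(L)=\theta+h$. Let $v$ be the prefix of its plan that is played by iteration $K$, and let $\ell=|v|\le L$. At the parameter $\theta+h$, the whole plan earns at least $Lg(\theta+h)-C$. Its remaining part earns at most $(L-\ell)g(\theta+h)+C$. By (7),
$$
J(v;\theta+h)\ge\ell g(\theta+h)-C.\tag{9}
$$
Set $W_L=\ell g(\theta)-J(v;\theta)$. Equations (7) and (8) give
$$
R^{\rm seq}(K)\le\sum_{L=2^i\le K}(C+W_L).\tag{10}
$$
By (9) and the Lipschitz bounds, $W_L\le C+CL\|h\|$. Thus $\mathbb E_\theta W_L\le C\sqrt L$ by (4), which proves (i).

For the other two parts, define
$$
D(\theta,t)=\sum_{j=1}^M\bigl[\tilde g(\theta+t\mathbf e_j)+\tilde g(\theta-t\mathbf e_j)-2\tilde g(\theta)\bigr],\qquad 0\le t\le t_0,
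$$
where $t_0>0$ keeps all arguments in $\Theta'$ for $\theta\in\Theta$. For $t>t_0$, put $D(\theta,t)=D(\theta,t_0)$. By convexity, $D$ is nonnegative and nondecreasing in $t$.

Suppose that $2\|h\|_1\le t_0$. The second-derivative bound gives
$$
J(v;\theta)\ge2J(v;\theta+h)-J(v;\theta+2h)-C\ell\|h\|^2 .
$$
Use (9) for the first term on the right and (8) for the second. This yields
$$
W_L\le C+\ell\bigl[\tilde g(\theta)-2\tilde g(\theta+h)+\tilde g(\theta+2h)\bigr]+C\ell\|h\|^2 .
$$
Take a subgradient $\zeta$ of $\tilde g$ at $\theta$, and put $\psi(z)=\tilde g(\theta+z)-\tilde g(\theta)-\zeta^\top z\ge0$. The bracket equals $\psi(2h)-2\psi(h)\le\psi(2h)$. The point $2h$ is a convex combination of the points $\pm2\|h\|_1\mathbf e_j$, so $\psi(2h)\le D(\theta,2\|h\|_1)$. Therefore
$$
W_L\le C+LD(\theta,2\|h\|_1)+CL\|h\|^2 .
$$
This also holds when $2\|h\|_1>t_0$, because $W_L\le CL$ always. Split according to the value of $\lceil2\sqrt L\|h\|_1\rceil$ and apply (4):
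$$
\mathbb E_\theta W_L\le C+CL\sum_{n\ge1}e^{-cn^2}D(\theta,n/\sqrt L).\tag{11}
$$

By (F3), almost every $\theta$ satisfies $D(\theta,t)\le C_\theta t^2$ for all $t$. Then (10) and (11) give (ii).

Finally, for a Lipschitz function $\phi$ of one variable,
$$
\int_\alpha^{\alpha'}[\phi(x+t)+\phi(x-t)-2\phi(x)]\,dx=\Bigl(\int_{\alpha'-t}^{\alpha'}-\int_{\alpha-t}^\alpha\Bigr)[\phi(x+t)-\phi(x)]\,dx\le2\operatorname{Lip}(\phi)\,t^2 .
$$
By Fubini's theorem, $\int_\Theta D(\theta,t)\,d\theta\le Ct^2$. Integrating (10) and (11) gives (iii). ∎

### D. Lower Bounds

**Lemma 5.** For every policy, all $\theta,\theta'\in\Theta$, and every event $A$ determined by $a(1),\dots,a(k)$,
$$
\mathbb P_\theta(A)+\mathbb P_{\theta'}(A^c)\ge\tfrac12e^{-Ck\|\theta-\theta'\|^2}.
$$

**Theorem 4.** There are fixed two-region instances satisfying Assumption 1 on which the following hold for all sufficiently large $K$ and every policy.

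(i) With four robots and $\kappa=0$, $\ \sup_{\theta\in\Theta}\mathbb E_\theta R(K)\ge c\sqrt K$.

(ii) With three robots and a positive reassignment cost,
$$
\sup_{\theta\in\Theta}\mathbb E_\theta R^{\rm seq}(K)\ge c\sqrt K,\qquad\int_\Theta\mathbb E_\theta R^{\rm seq}(K)\,d\theta\ge c\log K .
$$

*Proof.* For (i), a single tie is not enough, since a policy could move the state away from it. We construct a tie to which the state returns whichever way it is resolved. For (ii), the reassignment cost reduces the problem to a choice between two constant allocations.

In both parts, each region has one grid point of unit weight, and $\sigma_{t,j}=\sigma_{s,j}=1$. Thus $I_j=[1/2,1]$. Any prescribed positive rates $S_{j,n}$ can be realized in (2): take $\sigma_m$ small, and place the $n$ sites on a circle of suitable radius about the grid point. Write $\Phi_{j,n}$ for the corresponding map.

*(i), Step 1: the rates.* Put
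$$
a=(3,1),\quad b=(2,2),\quad d=(1,3),\qquad x^0=(0.7,0.7),\quad y=(0.8,0.6).
$$
Let $\Lambda$ be large, with $e^{-2\Lambda\tau}<0.01$. For $\theta^0\in[\Lambda,\infty)^2$, define the six rates by
$$
F_b(x^0;\theta^0)=x^0,\qquad F_a(x^0;\theta^0)=y,\qquad F_d(y;\theta^0)=x^0.\tag{12}
$$
Each scalar equation involves one rate. By Lemma 1(c,d), it has a unique positive solution, which is continuous in $\theta^0$. The corresponding equilibrium is within $e^{-2\Lambda\tau}$ of the target value, so $S_{j,n}/\theta^0_j$ is bounded by an absolute constant.

Monotonicity in $x$ and $S$ gives $S_{j,1}<S_{j,2}<S_{j,3}$, so Assumption 1 holds. At $\theta^0$, the set $F_a(\mathcal X)$ lies within $0.01$ of $y$. The sets $F_b(\mathcal X)$ and $F_d(\mathcal X)$ lie within $0.01$ of $x^0$.

*Step 2: sensitivity to $\theta_1$.* Hold the rates and an allocation sequence fixed. Let $G_k(\theta)$ be the value of $u_a-u_b$ at iteration $k$. In region 1, put $\pi=\theta_1\,\partial q/\partial\theta_1$, evaluated at $\theta^0$. With time multiplied by $\theta^0_1$ and $s=S/\theta^0_1$, equation (1) gives
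$$
\dot\pi=-[2s(1-q)+2(4q-1)]\pi-2q(2q-1),\qquad\pi(0)=0 .
$$
The damping is at least $2$ and the forcing has modulus at most $2$, so $|\pi|\le1$.

At rescaled time $t$ within an iteration, $|q-q^e|\le e^{-2t}$. Variation of constants gives $|\pi-\pi^e|\le C(1+t)e^{-2t}$ with an absolute constant $C$, where
$$
\pi^e=-\frac{q^e(2q^e-1)(1-q^e)}{3q^e-1}.
$$
This equals $-12/175$ at $q^e=0.8$ and $-21/275$ at $q^e=0.7$. The difference exceeds $0.007$. We may therefore fix $\Lambda$ so large that, for all $\theta^0\in[\Lambda,\infty)^2$, all sequences and all $k$,
$$
\theta_1^0\,\partial_{\theta_1}G_k(\theta^0)\ge0.005.\tag{13}
$$

*Step 3: choosing $\theta^0$.* At $\theta^0$, the score differences as functions of the state are
$$
\begin{aligned}
G(x)&=u_a-u_b=(\Phi_{1,3}-\Phi_{1,2})(x_1)-(\Phi_{2,2}-\Phi_{2,1})(x_2),\\
\Gamma(x)&=u_d-u_b=(\Phi_{2,3}-\Phi_{2,2})(x_2)-(\Phi_{1,2}-\Phi_{1,1})(x_1).
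\end{aligned}
$$
By Lemma 1(d), $G$ strictly decreases in $x_1$ and strictly increases in $x_2$. The function $\Gamma$ does the opposite. By (12), $G(x^0)=0$.

Let $z=(0.75,0.65)$. Again by (12),
$$
\begin{aligned}
(\Phi_{1,2}-\Phi_{1,1})(z_1)&=[\Phi_{1,2}(0.75)-\Phi_{1,2}(0.7)]+[\Phi_{1,1}(0.8)-\Phi_{1,1}(0.75)],\\
(\Phi_{2,3}-\Phi_{2,2})(z_2)&=[\Phi_{2,3}(0.65)-\Phi_{2,3}(0.6)]+[\Phi_{2,2}(0.7)-\Phi_{2,2}(0.65)].
\end{aligned}
$$
By (3), the $j$th line lies between $0.1e^{-C\theta^0_j\tau}$ and $0.1e^{-2\theta_j^0\tau}$, with $C$ absolute. So $\Gamma(z)>0$ when $\theta^0_1/\theta^0_2$ is large, and $\Gamma(z)<0$ when it is small.

By continuity, fix $\theta^0\in[\Lambda,\infty)^2$ with $\Gamma(z)=0$. This fixes the rates. Let $\Theta$ contain $\theta^0$ in its interior.

At $\theta^0$, after $a$ is played we have $\Gamma>0>G$, so $d$ is the unique best allocation. After $b$ or $d$ we have $\Gamma<0$, so $d$ is suboptimal. Call an iteration $k\ge2$ *regular* if
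$$
a(k)=d\iff a(k-1)=a .
$$
By compactness, every irregular iteration has regret at least $c$ at $\theta^0$. By Lemma 1(b), the same holds at $\theta^\pm=\theta^0\pm K^{-1/2}\mathbf e_1$ for large $K$.

*Step 4: no sequence suits both parameters.* Let $R^\pm$ be the regrets of a fixed sequence of length $K$ at $\theta^\pm$. We claim that
$$
R^++R^-\ge2c_1\sqrt K\tag{14}
$$
for a constant $c_1>0$. This is immediate if at least $\sqrt K$ iterations are irregular, so assume that there are fewer.

Choose $L=O(\log K)$ with $\rho^{L-1}\le1/K$. Call $k\ge L+2$ *good* if iterations $k-L,\dots,k$ are regular and $a(k)\ne d$. Every regular $d$ follows an $a$, so $d$ is played at most $K/2+\sqrt K+1$ times. Only $O(\sqrt K\log K)$ windows contain an irregular iteration. Hence at least $K/3$ iterations are good when $K$ is large.

Before a good iteration, the last $L$ or $L-1$ allocations form a concatenation of the words $b$ and $ad$. At $\theta^0$, both words fix $x^0$ by (12). Therefore $\|q(k)-x^0\|\le1/K$ and $|G_k(\theta^0)|\le C/K$.

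Taylor's theorem, (13) and Lemma 1(b) give $\pm G_k(\theta^\pm)\ge cK^{-1/2}$. Playing $b$ incurs at least this regret at $\theta^+$, and playing $a$ incurs it at $\theta^-$. This proves (14).

Apply Lemma 5 to $A=\{R^+\ge c_1\sqrt K\}$. It gives $\mathbb E_{\theta^+}R(K)+\mathbb E_{\theta^-}R(K)\ge c\sqrt K$, proving (i).

*(ii)* Give both regions the same rates $S_1<S_2$ for one and two robots. Let $a=(2,1)$ and $b=(1,2)$. The function $\phi(t)=q^e(S_2/t)-q^e(S_1/t)$ is positive and analytic, and it tends to zero as $t\to\infty$. Hence $\phi'\le-c$ on some nondegenerate compact interval $\mathcal I$ of length at most $1$. Take $\Theta=\mathcal I^2$.

Let $g_a,g_b$ be the values of $Q$ at the fixed points of $F_a,F_b$. Then $g_a-g_b=\phi(\theta_1)-\phi(\theta_2)$. On any run of one allocation, cumulative clarity differs from the run length times its equilibrium value by at most $C_0=2/(1-\rho)$.

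Charge $C_0$ for every change of allocation and nothing otherwise. A word with $n_a$ copies of $a$ and $n_b$ copies of $b$ then satisfies $J\le n_ag_a+n_bg_b+C_0$. Constant words give $V_K\ge K\max(g_a,g_b)-2C_0$. With $\Delta=|\theta_1-\theta_2|$, it follows that
$$
R^{\rm seq}(K)\ge c\Delta\cdot\#\{k\le K:\ g_{a(k)}<\max(g_a,g_b)\}-C .
$$
Passing to $\theta'=(\theta_2,\theta_1)$ exchanges the better and the worse allocation. Apply Lemma 5 at each iteration. For $\Delta\ge K^{-1/2}$, this gives
$$
\mathbb E_\theta R^{\rm seq}(K)+\mathbb E_{\theta'}R^{\rm seq}(K)\ge c\Delta\sum_{k=1}^Ke^{-Ck\Delta^2}-C\ge\frac c\Delta-C .
$$
Taking $\Delta=K^{-1/2}$ proves the first bound. Since $R^{\rm seq}\ge0$, integrating over $\{\Delta\ge K^{-1/2}\}$ proves the second. ∎

## VII. Results & Discussion

### A. Comparison of Guarantees

| Oracle | Lengthscales | Bound in [1] | Upper bound here | Lower bound here |
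|---|---|---|---|---|
| One-step | Outside $\mathcal E$ | $O(\sqrt{K\log K})$ | $O(1)$ | – |
| One-step | Worst case | $O(\sqrt{K\log K})$ | $O(\sqrt K)$ | $\Omega(\sqrt K)$ |
| Sequence | Almost every | – | $O(\log K)$ | – |
| Sequence | Average | – | $O(\log K)$ | $\Omega(\log K)$ |
| Sequence | Worst case | – | $O(\sqrt K)$ | $\Omega(\sqrt K)$ |

The set $\mathcal E$ is closed and has measure zero. Thus, for each fixed geometry satisfying Assumption 1, bounded regret holds on an open, dense, full-measure set of temporal lengthscales. The sites, weights and costs need not be perturbed.

### B. Imperfect Spatial Lengthscales

The first phase of [1] estimates the spatial lengthscales with finite accuracy and then freezes them. Suppose the greedy rule uses fixed positive sensing rates with error at most $\epsilon_0\le1$. Lemma 2 is unaffected, and (6) gains an additive term $C\epsilon_0$.

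If $C\epsilon_0\le1/(2n)$, with $n$ from Theorem 1, the proof of Theorem 2(ii) still applies. A sufficiently small fixed error in the spatial lengthscales therefore preserves bounded regret against the oracle with the exact model.

## VIII. Conclusion, Limitations, and Future Work

For almost all temporal lengthscales, greedy clarity-based allocation almost surely agrees with its one-step oracle after finitely many iterations. Its worst-case regret has the optimal order $\sqrt K$. Block planning achieves logarithmic regret against the best allocation sequence, almost everywhere and on average.

The results concern the pointwise clarity dynamics used in [1], and they include no experiments. The constant $C_\theta$ in Theorem 2 comes from compactness and is not explicit. The lower-bound instances use freely placed sites, which need not be Voronoi centroids. We leave open whether regret against the sequence oracle can also be bounded for almost every $\theta$.

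## Appendix

### A. Proof of Lemma 1

Drop the index $j$, and let $f$ be the right side of (1).

*(a) and (d).* We have $f(\underline q)>0>f(1)$, so the flow maps $I$ into its interior. On $I$,
$$
-2S-4\theta/\underline q\ \le\ \partial_qf=-2S(1-q)-2\theta(2q/\underline q-1)\ \le\ -2\theta .
$$
This gives (3). Since $\partial_Sf=(1-q)^2>0$ in the interior, $\Phi_S$ strictly increases in $S$.

The usual linearization of a Riccati equation gives $q=Y/(X+Y)$, where
$$
\dot X=-\theta X+2\theta\sigma_t^2Y,\qquad\dot Y=SX+\theta Y,\qquad(X,Y)(0)=(1-x,x).
$$
The off-diagonal coefficients are positive, so $X,Y>0$ at positive times. This proves analyticity.

The system has trace zero, so its fundamental matrix has determinant one. Hence $\partial_x\Phi_S=(X(\tau)+Y(\tau))^{-2}$. The $S$-derivative of $(X,Y)$ solves the same system with zero initial value and forcing $(0,X)$. Its components are therefore positive at time $\tau$, and $\partial_x\Phi_S$ strictly decreases in $S$.

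*(b).* Fix a compact interval $B\subset(0,\infty)$. Let $I_\epsilon$ and $B_\epsilon$ denote closed complex $\epsilon$-neighborhoods, which are convex. For small $\epsilon$, each of the finitely many maps $\Phi_S$ is holomorphic near $I_\epsilon\times B_\epsilon$, with $|\partial_x\Phi_S|\le\rho_1<1$ and $|\partial_\theta\Phi_S|\le C$.

Choose $0<\epsilon'\le\epsilon$ with $\rho_1\epsilon+C\epsilon'\le\epsilon$. Comparison with the nearest point of $I\times B$ shows that $\Phi_S(\cdot\,;\theta)$ maps $I_\epsilon$ into itself for $\theta\in B_{\epsilon'}$.

All compositions are therefore holomorphic and uniformly bounded. Two compositions whose last $n$ maps agree differ by at most $C\rho_1^n$. Uniform convergence and Cauchy's estimates give the claims about limits and derivatives. The limit lies in the image of $F_{w_{-1}}$, hence in the interior of $\mathcal X$.

*(c).* The equilibrium equation is
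$$
\frac S\theta=\frac{2q^e(q^e/\underline q-1)}{(1-q^e)^2}.
$$
Its right side has positive derivative and increases from $0$ to $\infty$ on $[\underline q,1)$. This gives the stated properties of $q^e$. It also gives $\theta(q^e-\underline q)\to S(1-\underline q)^2/2$ as $\theta\to\infty$. Finally, (3) gives $|\Phi_S-q^e|\le e^{-2\theta\tau}$, and the limit for $\Phi_S$ follows. ∎

### B. Proof of Lemma 2

Fix a region, and put $\alpha=e^{-\theta_j\Delta T}$. Let $\mathcal F_l$ be generated by the seed, and by all fields at all possible sites and all measurement noises up to time $l\tau$.

The site used in iteration $l$ is $\mathcal F_{l-1}$-measurable. Let $z_l$ be the field value there at time $(l-1)\tau$. The vector of field values at the finitely many sites is an Ornstein–Uhlenbeck process with scalar drift. Thus, given $\mathcal F_{l-1}$, the measurements $y_{l,i}$ are noisy observations of a Gaussian autoregression with coefficient $\alpha$, started at $z_l$. In particular,
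$$
\mathbb E[y_{l,1}(y_{l,3}-\alpha y_{l,2})\mid\mathcal F_{l-1}]=0,\qquad
\mathbb E[y_{l,1}y_{l,2}\mid\mathcal F_{l-1}]\ge\alpha(1-\alpha^2)\sigma_{t,j}^2\sigma_{s,j}^2\ge c_0>0,
$$
uniformly over $\Theta$.

Let $\xi_l$ be either product minus its conditional mean. After diagonalization, $\xi_l$ has the conditional law of $\sum_{i=1}^3[\lambda_i(\zeta_i^2-1)+b_i\zeta_i]$. Here the $\zeta_i$ are independent standard Gaussians, $|\lambda_i|\le C$ and $|b_i|\le C|z_l|$. For $|s\lambda|\le1/4$,
$$
\log\mathbb Ee^{s[\lambda(\zeta^2-1)+b\zeta]}=-s\lambda-\tfrac12\log(1-2s\lambda)+\frac{s^2b^2}{2(1-2s\lambda)}\le2s^2\lambda^2+s^2b^2 .
$$
Hence, for $|s|\le c$,
$$
\exp\Bigl(s\sum_{l\le n}\xi_l-Cs^2\sum_{l\le n}(1+z_l^2)\Bigr)
$$
is a supermartingale.

Let $Z_n$ be the sum of the squared field values at all sites of the region at times $0,\tau,\dots,(n-1)\tau$. It does not depend on the policy, and $\sum_{l\le n}z_l^2\le Z_n$. The underlying Gaussian vector has dimension at most $Cn$. Its covariance matrix has bounded row sums, hence bounded operator norm. The chi-square tail bound gives $\mathbb P(Z_n>C_1n)\le e^{-n}$ for a suitable $C_1$.

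Apply Markov's inequality to the supermartingale with $s=\pm c\epsilon$. For $0<\epsilon\le1$,
$$
\mathbb P\Bigl(\Bigl|\sum_{l\le n}\xi_l\Bigr|>n\epsilon\Bigr)\le e^{-n}+2e^{-cn\epsilon^2}.
$$
Take $n=k-1\ge1$ and $\epsilon\le\min(1,c_0/2)$. Outside the two exceptional events, the denominator of the estimator is at least $nc_0/2$, and the ratio is within $2\epsilon/c_0$ of $\alpha$.

Projection does not increase this error, and the logarithm is Lipschitz on the admissible interval. This proves (4) for small $\epsilon$ and $k\ge2$. Since $\Theta$ is bounded, adjusting the constants covers the remaining cases. ∎

### C. Proof of Lemma 3

Let $\mathcal R$ be the smallest ring containing $\mathcal G$ and $1$ that is closed under partial differentiation. It is countable. For each tuple $f=(f_1,\dots,f_m)$ from $\mathcal R$, with $m\ge0$, the set
$$
\mathcal M_f=\{z\in\mathcal U:\ f(z)=0,\ \operatorname{rank}Df(z)=m\}
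$$
is an analytic manifold. Let $\mathcal Z$ be the union of the sets of critical values of the projections $\mathcal M_f\to\mathbb R^M$. By (F1), it has Hausdorff dimension at most $M-1$.

Fix $z=(\theta,x)$ with $\theta\notin\mathcal Z$, and let $\mathcal J=\{g\in\mathcal R:g(z)=0\}$. Choose $f_1,\dots,f_m\in\mathcal J$ whose differentials at $z$ form a basis of the span of $\{dg(z):g\in\mathcal J\}$. Order the coordinates so that the first $m\times m$ minor of $Df(z)$ is nonzero. For $i>m$, define
$$
X_ig=\det\frac{\partial(f_1,\dots,f_m,g)}{\partial(z_1,\dots,z_m,z_i)} .
$$
Each $X_i$ is a vector field with coefficients in $\mathcal R$ that annihilates $f$. Among the coordinates beyond the first $m$, only its $i$th component is nonzero, and this component is the chosen minor. The $X_i$ therefore form a tangent frame of $\mathcal M_f$ near $z$.

If $g\in\mathcal J$, then $dg(z)$ is a combination of $df_1(z),\dots,df_m(z)$, so $X_ig\in\mathcal J$. By induction, all iterated derivatives of $g$ along the frame vanish at $z$. By analyticity, $g$ vanishes on $\mathcal M_f$ near $z$.

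Since $\theta\notin\mathcal Z$, the projection of $\mathcal M_f$ is a submersion at $z$. It has an analytic section $\theta'\mapsto(\theta',\xi(\theta'))$ through $z$, defined on a ball. For each $g\in\mathcal J$, the function $g(\theta',\xi(\theta'))$ is analytic on this same ball and vanishes near $\theta$. It therefore vanishes on the entire ball. ∎

### D. Proof of Lemma 4

This is a sublevel-set estimate of van der Corput type. Choose an integer $L\ge2$ with $(L-1)(s-M+1)\ge M+1$. Put $\epsilon_i=\epsilon^{L^{-i}}$ for $0\le i\le m$, and take $\epsilon<1$ so small that $\epsilon_m<c_0$.

Suppose that $|G(\theta)|\le\epsilon$. There is a least $i\in\{1,\dots,m\}$ such that some derivative of order $i$ exceeds $\epsilon_i$ in modulus at $\theta$. With $\delta=\epsilon_i$, some derivative $H$ of order $i-1$ and some coordinate $j$ satisfy
$$
|H(\theta)|\le\delta^L,\qquad|\partial_jH(\theta)|>\delta.\tag{15}
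$$
There are boundedly many choices of $(i,H,j)$, so it suffices to cover each set (15).

Partition $B$ into $O(\delta^{-M})$ boxes with sides at most $c\delta$. For small $c$, on each box meeting (15) the derivative $\partial_jH$ has constant sign and modulus at least $\delta/2$. Partition such a box into $O(\delta^{-(L-1)(M-1)})$ columns parallel to $\mathbf e_j$, each of width at most $\delta^L$.

Two points of (15) in the same column satisfy $\frac\delta2|\theta_j-\theta_j'|\le C\delta^L$. The part of (15) in one column thus has diameter at most $C\delta^{L-1}$. Its total Hausdorff content is at most
$$
C\delta^{-M-(L-1)(M-1)+(L-1)s}\le C\delta\le C\epsilon^{L^{-m}}.
$$
Take $\beta=L^{-m}$. ∎

### E. Proof of Lemma 5

The first $k$ decisions are functions of the seed, the measurement noises, and the fields at all sites at $O(k)$ sampling times. In region $j$, these field values can be written as a fixed linear image of finitely many independent, stationary, unit-variance Gaussian autoregressions with coefficient $\alpha_j=e^{-\theta_j\Delta T}$. The linear map and the laws of the seed and noises do not depend on $\theta$.

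The coefficients $\alpha_j$ lie in a compact subset of $(0,1)$. Therefore
$$
\mathrm{KL}\bigl(\mathcal N(\alpha_jx,1-\alpha_j^2),\ \mathcal N(\alpha_j'x,1-\alpha_j'^2)\bigr)\le C(1+x^2)(\theta_j-\theta_j')^2 .
$$
By the chain rule and data processing, the divergence between the two laws of $(a(1),\dots,a(k))$ is at most $Ck\|\theta-\theta'\|^2$. Now apply (F4). ∎
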